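# Organic Lemmas in Condensed Detachment: Completeness and Its Limits for Implicational Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem is organic if none of its strict subformulas is a theorem. Wernhard and Bibel observed that all lemmas in a historic proof by Meredith are organic or nearly so, and used this property to filter lemmas. We determine for several calculi whether such a filter loses theorems. Every implicational tautology has a condensed detachment proof from the Tarski–Bernays axioms in which all formulas before the conclusion are organic. Any proof can be brought into this form with linear growth of tree size, compacted size and height. For Łukasiewicz's shortest axiom the strict filter is incomplete, but it becomes complete when weakly organic lemmas are admitted. Every consistent, finitely axiomatizable implicational logic that contains positive implication has a single axiom from which each theorem has a proof that is both organic and prime. For BCI, BCK and relevant implication, in contrast, even the weak filter loses theorems under every finite axiomatization.

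## 1 Introduction

An automated prover derives far more formulas than it can use. One way to decide which to keep is to find features shared by the lemmas of good human proofs and to discard formulas that lack them. Such a feature may reflect a normal form for all proofs, or it may be an accident of the examples.

Wernhard and Bibel [11] tabulate features of Meredith's proof that Łukasiewicz's shortest axiom is complete. Most of them concern sizes and shapes, but one is semantic: apart from four mild exceptions, no lemma has a theorem as a strict subformula. This is remarkable because modus ponens passes from $A\to B$ and $A$ to $B$, so that its major premise always contains a theorem. Only unification allows condensed detachment to keep that subformula out of its lemmas. Can this be done in every proof? Can it be done even if the goal contains many theorems, which must then all appear in the last step?

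To our knowledge these questions have not been studied. Call a proof *organic* if none of the formulas before its conclusion has a theorem as a strict subformula. Our results concern consistent logics with implication as the only connective.

1. Suppose that the axioms are finitely many and organic, and that three standard axioms of positive implication have organic proofs. Then every proof can be made organic at linear cost. This applies to the Tarski–Bernays axioms.
2. For Łukasiewicz's axiom, exceptions of the kind seen in Meredith's proof are unavoidable. Five fixed exceptional lemmas suffice for all tautologies, even if each step must combine a proof with one of its own subproofs.
3. Every finitely axiomatizable logic that contains positive implication has a single axiom from which all theorems have organic proofs that use the axiom in every step.
4. In BCI, BCK and relevant implication, whichever finite axiomatization is chosen, a family of non-organic theorems needs unboundedly many non-organic lemmas.

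Section 2 gives the background and Sect. 3 the formal basis. Section 4 develops the proof transformation, Sect. 5 treats single axioms, and Sect. 6 contains the negative result. Section 7 concludes. The proofs are in Appendix A.

## 2 Organic Formulas in Human Proofs and in Proof Search

We let $\to$ associate to the right and refer to the following formulas by name.

| Name | Formula |
|---|---|
| *Simp* | $p\to q\to p$ |
| *Syll* | $(p\to q)\to(q\to r)\to p\to r$ |
| *Peirce* | $((p\to q)\to p)\to p$ |
| *Hilbert* | $(p\to p\to q)\to p\to q$ |
| *SyllSimp* | $((p\to q)\to r)\to q\to r$ |
| *Pon* | $p\to(p\to q)\to q$ |
| *Q* | $(q\to r)\to p\to(p\to q)\to r$ |
| *Łukasiewicz* | $((p\to q)\to r)\to(r\to p)\to s\to p$ |

*Syll*, *Simp* and *Hilbert* axiomatize positive, or intuitionistic, implication **PI**. The Tarski–Bernays axioms *Syll*, *Simp* and *Peirce* axiomatize the classical implicational fragment **IF**. So does *Łukasiewicz* alone [7, 9].

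In the Warsaw school, being organic was a requirement on axioms [8]. Tarski's general method for obtaining single axioms [8, 10] violates it, since it packs given axioms into one formula. Organic single axioms have been found for individual calculi, recently for example by Czakon [4].

Wernhard and Bibel [11, 12] apply the notion to lemmas. They call a formula *weakly organic* if it has the form $s\to A$, where $A$ is organic and the variable $s$ does not occur in $A$. We use the following observation [11, Fig. 3 and Table 1, column TO].

**(MER)** Meredith's derivation of *Syll*, *Simp* and *Peirce* from *Łukasiewicz* has 34 distinct subproofs. The most general theorems of subproofs 4, 9, 16 and 22 are weakly organic, and those of all others are organic.

Their lemma generator *ProofSubproof* uses this property as a filter. A related heuristic of Wos discards formulas with a strict subformula $A\to A$ [13]. The closest completeness result that we know of is by Beeson, Veroff and Wos [3]. They show for several axiom systems that theorems without double negation have proofs whose deduced steps avoid it. Their argument erases double negations from a modus ponens proof. That route is closed here, because theorems cannot be erased from the major premises of modus ponens.

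## 3 Condensed Detachment and Organic Proofs

**Notation.** Formulas are built from variables with $\to$. A *logic* is a set of formulas, its *theorems*, that is closed under substitution and modus ponens and contains no variable. Thus logics are consistent, and every theorem is an implication. A formula *subsumes* its substitution instances. It is *falsifiable* if it is not a classical tautology.

### 3.1 Proof Structures

We follow the terminology of [11].

**Definition 1.** (i) A *D-term* is either a primitive symbol that names an axiom, or $\mathsf D(d_1,d_2)$ with D-terms $d_1,d_2$. (ii) Its *tree size* $\text{t-size}(d)$ is the number of occurrences of $\mathsf D$. Its *compacted size* $\text{c-size}(d)$ is the number of distinct compound subterms. (iii) The *most general theorem* (MGT) of a primitive is its axiom. That of $\mathsf D(d_1,d_2)$ is $B\sigma$, where $A\to B$ and $A'$ are variable-disjoint variants of the MGTs of $d_1$ and $d_2$, and $\sigma$ is a most general unifier of $A$ and $A'$. It is undefined if one of these does not exist. (iv) A D-term *proves* the instances of its MGT.

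It is standard [6] that

$$\mathsf D(d_1,d_2)\text{ proves }F\iff\text{for some }E,\ d_1\text{ proves }E\to F\text{ and }d_2\text{ proves }E.\tag{1}$$

Hence the formulas with a proof are exactly the theorems of the logic generated by the axioms.

### 3.2 Organic, Available and Inert Formulas

**Definition 2.** Fix a logic and an axiomatization of it. (i) A theorem is *organic* if none of its strict subformulas is a theorem. (ii) The *lemmas* of a D-term are the MGTs of its strict subterms. A D-term is *organic* if its MGT is defined and all its lemmas are organic. (iii) A formula is *available* if it is organic and has an organic proof. (iv) A formula is *inert* if it is falsifiable and none of its subformulas is a theorem.

No condition is placed on the conclusion of an organic proof, so non-organic theorems may have organic proofs. Available formulas are those that can be used again as premises. Inert formulas are our building blocks, since a theorem with inert antecedent and consequent is organic.

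**Proposition 3.** *In a logic that contains **PI** the following holds.*

*(i) A theorem that subsumes an organic formula is organic.*

*(ii) No falsifiable formula is a theorem.*

*(iii) If no subformula of $A_1,\dots,A_n$ is a theorem, and $B$ is inert and shares no variable with them, then $A_1\to\dots\to A_n\to B$ is inert.*

*(iv) If $H,A,B$ are inert and $H$ shares no variable with $A\to B$, then $(H\to A)\to B$ is inert.*

By (i) we need not compute MGTs. It suffices to exhibit, for each strict subterm, some organic formula that it proves.

For $\rho=A\to B$ and a new variable $x$ define

$$\rho^s=(B\to x)\to A\to x,\qquad \rho^b=(x\to A)\to x\to B,\qquad \rho^q=x\to(x\to A)\to B.$$

Within a D-term, the name of an available formula stands for a fixed organic proof of it. We abbreviate $\mathsf D(\mathsf D(\mathit{Syll},d_1),d_2)$ by $d_1;d_2$.

**Lemma 4.** *Assume that Syll, Simp and Hilbert have organic proofs.*

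*(i) Let $d_1,d_2$ be organic proofs of organic formulas that subsume $X\to Y$ and $Y\to Z$, respectively. Then $d_1;d_2$ is an organic proof of $X\to Z$.*

*(ii) Syll, Simp, Hilbert, SyllSimp, Pon and Q are available.*

*(iii) If $\rho$ is available, then so are $\rho^s$, $\rho^b$ and $\rho^q$.*

## 4 Making Proofs Organic by Postponing Unification

Throughout this section, the logic is axiomatized by a finite set $\alpha$ of organic formulas from which *Syll*, *Simp* and *Hilbert* have organic proofs. We translate a given proof into a word, record the word in an organic formula, and let the last detachment carry out all the recorded steps.

### 4.1 From D-Terms to Words

Application can be linearized with a composition combinator, as in Barker's language Jot [2]. The additional difficulty here is that an axiom must be introduced without appearing as a subformula of a rule.

**Definition 5.** (i) The *rules* are *Pon*, *SyllSimp*, *Q*, *Hilbert*, $\mathit{SyllSimp}^s$, and $(A^q)^s$ for $A\in\alpha$. (ii) For a word $w=\rho_1\cdots\rho_n$ of rules, $X\Rightarrow_wY$ means that there are formulas $X=X_0,\dots,X_n=Y$ such that each $X_{i-1}\to X_i$ is an instance of $\rho_i$. (iii) The word of a D-term is given by

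$$w(d)=\mathit{SyllSimp}^s\cdot(A^q)^s\cdot\mathit{Hilbert}\quad\text{if }d\text{ names the axiom }A,$$

$$w(\mathsf D(d_1,d_2))=Q\cdot w(d_2)\cdot w(d_1).$$

We also put $w^*(d)=\mathit{Pon}\cdot\mathit{SyllSimp}\cdot w(d)$.

**Lemma 6.** *(i) Every rule is available and has an inert antecedent and consequent. (ii) If $d$ proves $F$, then $E\Rightarrow_{w^*(d)}F$ for every formula $E$.*

The intermediate formulas $X_i$ may contain theorems. The next construction therefore records only the rules.

### 4.2 From Words to Formulas

**Definition 7.** For the empty word let $H_\epsilon(X)=K_\epsilon(X)=X$. Further, let

$$H_{w\rho}(X)=(H_w(X)\to A)\to B,\qquad K_{w\rho}(X)=(K_w(X)\to u)\to u,$$

where $A\to B$ is a copy of $\rho$ with new variables and $u$ is a new variable. With two distinguished variables $e,v$ we write $H_w=H_w(e)$ and $K_w=K_w(v\to e)$.

**Lemma 8.** *(i) If $X$ is inert, then so are $H_w(X)$ and $K_w(X)$. (ii) If $E\Rightarrow_wF$, then there is a substitution $\theta$ with $e\theta=E$ and $K_w\theta=H_w\theta\to F$.*

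The layers of $H_w$ and $K_w$ have the shape of continuation types. Those of $H_w$ hold unconnected copies of the rules, which is why no theorem arises. Unifying $K_w$ with $H_w\to F$ connects the consequent of each copy with the antecedent of the next. This leads to the main theorem.

**Theorem 9.** *Let a logic be axiomatized by a finite set of organic formulas from which Syll, Simp and Hilbert have organic proofs. Then there is a constant $c$ with the following property. For every D-term $d$ with a defined MGT there is an organic D-term $d'$ whose MGT subsumes that of $d$, such that*

$$\text{c-size}(d')\le3\,\text{c-size}(d)+c,\qquad\text{height}(d')\le3\,\text{height}(d)+c,\qquad\text{t-size}(d')\le c\,(\text{t-size}(d)+1).$$

**Corollary 10.** *Every implicational tautology has an organic proof from the Tarski–Bernays axioms, and the bounds of Theorem 9 apply.*

Under the hypotheses of Theorem 9, a saturating prover may discard each non-organic formula once it has compared it with the goal. This is compatible with subsumption. Suppose a set of theorems subsumes every axiom and every organic result of a condensed detachment between its members. By induction and Prop. 3(i) it subsumes every available formula. Every theorem is then an instance of a member, or of the result of one further detachment.

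## 5 Organic Proofs from Single Axioms

For a single axiom, named $1$, two structural restrictions are considered in [11]. A D-term is *prime* if each of its compound subterms has $1$ as an argument. The second restriction underlies *ProofSubproof*. Call $1$ a *proof-subproof term*, and likewise $\mathsf D(d,f)$ and $\mathsf D(f,d)$ whenever $d$ is a proof-subproof term and $f$ is a subterm of $d$.

**Theorem 11.** *Let Łukasiewicz be the only axiom.*

*(i) None of Syll, Simp and Peirce has an organic proof.*

*(ii) There are a constant $c$ and five weakly organic formulas with the following property. If $d$ proves $F$, then $F$ is proved by a proof-subproof term of compacted size at most $9\,\text{c-size}(d)+c$, each of whose lemmas is organic or a variant of one of the five formulas.*

Thus the relaxation to weakly organic lemmas in [11] is needed, and it suffices for all of **IF**. With a suitable axiom, no relaxation is needed and prime proofs are enough.

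**Theorem 12.** *Every finitely axiomatizable logic that contains **PI** has an organic single axiom from which every theorem has a proof that is both prime and organic.*

For these logics Theorem 12 strengthens Tarski's single axiom theorem. The construction keeps his idea of a formula that acts as a tuple, but no component of the tuple is a theorem.

## 6 Logics without Weakening or Contraction

The logic BCI is axiomatized by $(q\to r)\to(p\to q)\to p\to r$, $(p\to q\to r)\to q\to p\to r$ and $p\to p$. Adding *Simp* gives BCK, adding *Hilbert* gives relevant implication $\mathrm R_\to$, and adding both gives **PI**. All four logics contain

$$\Theta_n=((p_1\to p_1)\to\dots\to(p_n\to p_n)\to r)\to r.$$

**Theorem 13.** *For every finite axiomatization of BCI, BCK or $\mathrm R_\to$ there is an $\varepsilon>0$ such that every proof of $\Theta_n$ has at least $\varepsilon n-2$ occurrences of lemmas that are neither organic nor weakly organic.*

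Hence **PI** is the only one of the four logics that has a finite axiomatization with organic proofs of all theorems. The argument represents organic theorems by λ-terms without closed strict subterms. In the linear case these are Zeilberger's indecomposable terms [14].

## 7 Conclusion

The organic lemmas in Meredith's proof reflect a normal form. For the Tarski–Bernays axioms it can be reached at linear cost, and for Łukasiewicz's axiom with five fixed exceptions. As in the connection method, the resulting proofs first fix a structure and then solve one global unification problem. The results justify the filter as a complete restriction. They do not show that it speeds up search.

Three questions remain. First, *ProofSubproof* also filters by C-regularity [11], which our construction does not address. Indeed, the proofs built for Theorem 11(ii) repeat lemmas. Second, the goals $\Theta_n$ are not organic, so Theorem 13 does not settle whether the filter is complete for organic goals in the three weaker logics. Third, the axioms of Theorem 12 are long, and one would like to know the shortest one for **IF**.

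## A Proofs of the Claims

The *tails* of a displayed formula $A_1\to\dots\to A_n\to B$ are the formulas $A_i\to\dots\to A_n\to B$ and $B$.

### A.1 Material for Section 3

*Proof of Proposition 3.* (i) If a strict subformula $B$ of $A$ is a theorem, then so is the strict subformula $B\sigma$ of $A\sigma$.

(ii) Take a valuation that falsifies $A$. Substitute $x$ for the false variables and $x\to x$ for the true ones. By induction, in **PI** each true subformula becomes provable and each false one becomes equivalent to $x$. If $A$ were a theorem, then $x$ would be one.

(iii) A formula is true if all its variables are. Falsify $B$ and make all other variables true. This falsifies every tail, and (ii) applies.

(iv) $H\to A$ is inert by (iii). Falsifying both $H$ and $B$ falsifies $(H\to A)\to B$. ∎

*Proof of Lemma 4.* By Prop. 3(i), if $d_1,d_2$ are organic proofs of organic formulas, then $\mathsf D(d_1,d_2)$ is organic whenever its MGT is defined.

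Let $\rho=A\to B$ be organic. The formulas $A\to x$ and $B\to x$ are inert by Prop. 3(iii). Neither $x\to A$ nor $x\to B$ is a theorem, since substituting a theorem for $x$ would yield $A$ or $B$. Nor is $(x\to A)\to B$, since substituting $A$ for $x$ would yield $B$. Hence the theorems $\rho^s,\rho^b,\rho^q$ are organic.

If $d$ proves $\rho$, then $\mathsf D(\mathit{Syll},d)$ proves $\rho^s$. Since *Syll* is organic, this gives (i) and the claim for $\rho^s$ in (iii). Now derive successively:

| Name | Formula | Proof |
|---|---|---|
| *SyllSimp* | $((p\to q)\to r)\to q\to r$ | $\mathsf D(\mathit{Syll},\mathit{Simp})$ |
| *Aux* | $p\to(p\to q)\to r\to q$ | $\mathit{Simp};\mathit{Syll}$ |
| *Pon* | $p\to(p\to q)\to q$ | $\mathit{Aux};\mathit{Hilbert}$ |
| *Comm* | $(p\to q\to r)\to q\to p\to r$ | $\mathit{Syll};\mathit{Pon}^s$ |
| *Pref* | $(q\to r)\to(p\to q)\to p\to r$ | $\mathsf D(\mathit{Comm},\mathit{Syll})$ |
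| *Q* | $(q\to r)\to p\to(p\to q)\to r$ | $\mathit{Pref};\mathit{Comm}$ |

All strict subformulas of these formulas, and of *Syll*, *Simp* and *Hilbert*, are falsifiable. This proves (ii). Finally, $\mathsf D(\mathit{Pref},d)$ proves $\rho^b$ and $\mathsf D(Q,d)$ proves $\rho^q$. ∎

### A.2 Material for Section 4

*Proof of Lemma 6.* (i) Availability follows from Lemma 4, as the axioms are available. Inertness follows by inspection for the first four rules and from Prop. 3(iii) for the others.

(ii) We show by induction on $d$: if $d$ proves $F$ and $Y$ is an implication, then $(F\to Y)\Rightarrow_{w(d)}Y$.

Let $d$ be primitive, $F=A'\to B'$ and $Y=G\to Z$. The three rules of $w(d)$ give

$$(A'\to B')\to Y\ \Rightarrow\ ((G\to A')\to B')\to Y\ \Rightarrow\ G\to G\to Z\ \Rightarrow\ G\to Z.$$

Let $d=\mathsf D(d_1,d_2)$. By (1), $d_1$ proves $G\to F$ and $d_2$ proves $G$ for some $G$. The induction hypothesis gives

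$$F\to Y\ \Rightarrow_Q\ G\to(G\to F)\to Y\ \Rightarrow_{w(d_2)}\ (G\to F)\to Y\ \Rightarrow_{w(d_1)}\ Y.$$

Since the theorem $F$ is an implication, we obtain

$$E\ \Rightarrow_{\mathit{Pon}}\ (E\to F)\to F\ \Rightarrow_{\mathit{SyllSimp}}\ F\to F\ \Rightarrow_{w(d)}\ F.\qquad∎$$

*Proof of Lemma 8.* (i) This follows by induction from Lemma 6(i) and Prop. 3(iv).

(ii) For the empty word put $e\theta=v\theta=E$. Let $E\Rightarrow_wX\Rightarrow_\rho F$ and assume $K_w\theta=H_w\theta\to X$. Extend $\theta$ to the new variables such that $A\theta=X$ and $B\theta=u\theta=F$. Then

$$H_{w\rho}\theta=(H_w\theta\to X)\to F=K_w\theta\to F,$$

$$K_{w\rho}\theta=(K_w\theta\to F)\to F=H_{w\rho}\theta\to F.\qquad∎$$

*Proof of Theorem 9.* For a nonempty word $w$ and new variables $h,k,x$ let

$$M_w=(H_w(h)\to K_w(k)\to x)\to h\to k\to x.$$

Its antecedent and consequent are inert by Lemma 8(i) and Prop. 3(iii). So $M_w$ is organic as soon as it is a theorem.

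For a single rule, $(\rho^q)^s;(\mathit{Pon}^s)^b$ is an organic proof of $M_\rho$ by Lemma 4, with middle formula $h\to K_\rho(k)\to x$. If $f$ and $f'$ are organic proofs of $M_w$ and $M_{w'}$, then $f';f$ is an organic proof of $M_{ww'}$, with middle formula $H_w(h)\to K_w(k)\to x$. Thus every $M_w$ is available.

Define organic proofs $\mu(d)$ of $M_{w(d)}$ by fixing one for each primitive and putting

$$\mu(\mathsf D(d_1,d_2))=\mu(d_1);(\mu(d_2);M_Q).$$

Next, $(\mathit{Simp}^s)^b;\mathit{Hilbert}$ proves the organic formula $(e\to(v\to e)\to x)\to e\to x$. Composing once more with *Hilbert* shows that the organic formula

$$\mathit{Fin}=(e\to(v\to e)\to e\to z)\to e\to z$$

is available. Let $w=w^*(d)$. Then $f=(\mu(d);M_{\mathit{Pon}\cdot\mathit{SyllSimp}});\mathit{Fin}$ is an organic proof of

$$(H_w\to K_w\to e\to z)\to e\to z,\tag{2}$$

which is organic by Lemma 8(i) and Prop. 3(iii). Put $d'=\mathsf D(f,\mathit{Pon})$.

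Let $F=E\to Z$ be the MGT of $d$. Take $\theta$ from Lemmas 6(ii) and 8(ii), and put $z\theta=Z$. Under $\theta$, formula (2) becomes

$$(H_w\theta\to(H_w\theta\to F)\to F)\to F.$$

Its antecedent is an instance of *Pon*. Hence $d'$ is an organic proof of $F$.

It remains to bound the sizes. Apart from a fixed finite set, each compound subterm of $\mu(d)$ is one of $\mu(d_0)$, $\mathsf D(\mathit{Syll},\mu(d_0))$ and $\mu(d_0);M_Q$, for a compound subterm $d_0$ of $d$. Each step of the recursion adds a constant number of tree nodes and places $\mu(d_1)$ and $\mu(d_2)$ at depth at most three. Passing from $\mu(d)$ to $d'$ adds at most a constant to each measure. ∎

*Proof of Corollary 10.* The three axioms are organic. The argument for Lemma 4(i) uses only an organic proof of *Syll*. It shows that $\mathit{Syll};\mathit{Peirce}$ is an organic proof of *Hilbert*, with middle formula $((p\to q)\to q)\to p\to q$. ∎

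### A.3 Material for Section 5

*Proof of Theorem 11.* (i) The variable $s$ does not occur in the antecedent of the axiom. So the MGT of $\mathsf D(1,d_1)$ has the form $(R\to P)\to s\to P$, where $s$ occurs in neither $R$ nor $P$. Consequently the MGT of $\mathsf D(\mathsf D(1,d_1),d_2)$ has the form $s\to P'$ with $s$ not in $P'$. Then $P'$ is a theorem, and this MGT is not organic.

Following the leftmost branch, we see that an organic proof has the form $1$, $\mathsf D(1,d_1)$ or $\mathsf D(\mathsf D(1,d_1),d_2)$. It therefore proves only instances of the axiom, formulas $(R\to P)\to S\to P$, or formulas whose consequent is a theorem. *Syll*, *Simp* and *Peirce* are of none of these kinds.

(ii) Regard $d$ as a proof from the four organic axioms *Łukasiewicz*, *Syll*, *Simp* and *Peirce*. Theorem 9 applies, as in Corollary 10. In the resulting proof replace the last three axioms by Meredith's proofs, whose MGTs are exactly these formulas. We obtain a proof $d'$ of $F$ from *Łukasiewicz* with compacted size at most $3\,\text{c-size}(d)+O(1)$. By (MER), its lemmas are organic except for four weakly organic formulas.

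Meredith's subproof 5 is $f=\mathsf D(\mathsf D(\mathsf D(1,\mathsf D(1,1)),1),1)$, with MGT $((p\to q)\to p)\to r\to p$. Let $\kappa=\mathsf D(f,f)$. Unifying $(p\to q)\to p$ with $((a\to b)\to a)\to a'\to a$ gives $q=b=a'=a$ and $p=a\to a$. So $\kappa$ is a proof-subproof term with MGT $r\to a\to a$. This is the fifth weakly organic formula.

List the compound subterms of $d'$ as $f_1,\dots,f_l=d'$, each after its arguments. Put $t_0=\kappa$ and

$$t_i=\mathsf D(\mathsf D(\mathsf D(\kappa,t_{i-1}),t'),t''),$$

where $t',t''$ correspond to the two arguments of $f_i$: an argument $1$ is kept, and an argument $f_j$ is replaced by $t_j$. Since $\kappa,t',t''$ are subterms of $t_{i-1}$, each $t_i$ is a proof-subproof term. By induction, the three new subterms have as MGTs $a\to a$, the MGT of the first argument of $f_i$, and the MGT of $f_i$. Hence $t_l$ proves $F$, has only the permitted lemmas, and has compacted size at most $3l+5$. ∎

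*Proof of Theorem 12.* The proof has five parts.

*Part I. Organic axioms.* Let $A$ be an axiom with variable occurrences $p_1,\dots,p_n$, not necessarily distinct. Obtain $A^\circ$ by replacing the $i$-th occurrence with a new variable $x_i$. Let $B_1,\dots,B_{2n}$ list the formulas $p_i\to x_i$ and $x_i\to p_i$. By replacement of equivalents in **PI**, the formula $B_1\to\dots\to B_{2n}\to A^\circ$ is a theorem.

Formulas without repeated variables are inert by Prop. 3(iii). So the shortest tail that is a theorem is organic. It yields $A$ on substituting $p_i$ for $x_i$ and detaching instances of $p\to p$. Adding *Syll*, *Simp* and *Hilbert* to these tails gives an axiomatization as required in Sect. 4. Enumerate its rules as $\rho_2,\dots,\rho_{m-1}$ and let $\ell=m+2$.

*Part II. The lemmas.* With distinguished variables $y,z,g$ write

$$[Y_1,\dots,Y_4]=(Y_1\to\dots\to Y_4\to y)\to y,$$

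$$\langle V_1,\dots,V_\ell\rangle=(V_1\to\dots\to V_\ell\to z)\to g\to z.$$

Call $Y=[Y_1,\dots,Y_4]$ a *store* if the $Y_i$ are inert and contain none of $y,z,g$. For a store $Y$ and $2\le j\le m$ let

$$P(Y)=(g\to e)\to Y,\qquad\Sigma_j(Y)=\langle S_j,P(Y),g,\dots,g\rangle,$$

$$S_j=T_1\to\dots\to T_{2\ell-2}\to t,\qquad T_{j+2}=P(Y)\to(c\to g)\to t.$$

Here $c$, $t$ and the remaining $T_i$ are distinct new variables.

A store is inert: falsify $Y_1$ and $y$, and use Prop. 3(iii) for its antecedent. So is $P(Y)$: falsify $Y$ and $g$. The formula $T_{j+2}$ is inert by Prop. 3(iii). Every tail of $S_j$ is false when exactly $g$ and $t$ are false. Hence the antecedent and consequent of $\Sigma_j(Y)$ are inert, and $\Sigma_j(Y)$ is organic whenever it is a theorem.

Moreover, each component of $\Sigma_j(Y)$ follows in **PI** from $g$ and $e\to Y$. So $(e\to Y)\to\Sigma_j(Y)$ is a theorem.

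*Part III. The axiom.* With variables $h,k,h',k'$ define formulas $L_j$ and $C_j\to Z_j$ as follows.

| | $L_j$ | $C_j\to Z_j$ |
|---|---|---|
| $j=1$ | $[h,k,h',k']$ | $\Sigma_2([h',k',h',k'])$ |
| $1<j<m$ | $[h,k,h',k']$ | $\Sigma_{j+1}([h,k,H_{\rho_j}(h),K_{\rho_j}(k)])$ |
| $j=m$ | $[h,\,h\to e\to y,\,h',k']$ | $e\to y$ |

Each $(e\to L_j)\to C_j\to Z_j$ is a theorem. For $j=m$ this holds in **PI**. For $j<m$, the formula $L_j$ implies the store in the right column, because $h\to H_\rho(h)$ is $\rho^q$ and $k\to K_\rho(k)$ is *Pon*. The claim then follows from Part II.

Rename these $m$ theorems so that they use pairwise disjoint sets of new variables, and write $e_j,y_j,z_j$ for the copies of $e,y,z$. With further new variables $a_j$ let

$$U_j=((a_j\to e_j)\to L_j)\to(g\to C_j)\to Z_j\qquad(2\le j\le m).$$

Let $U_1=O_1\to\dots\to O_{2\ell-2}\to Z_1$, where $O_2=(a_1\to e_1)\to L_1$, $O_{\ell+1}=g\to C_1$, and the other $O_i$ are distinct new variables. The axiom is

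$$X=\langle U_1,\ P([e,\,v\to e,\,e,\,v\to e]),\ c\to g,\ U_2,\dots,U_m\rangle.$$

Each component follows from $g$. For $U_j$, note that $(a_j\to e_j)\to L_j$ implies $e_j\to L_j$. Hence $X$ is a theorem.

To see that $X$ is organic, it suffices to show that the $U_j$ are inert.

- For $j<m$, $L_j$ is a renamed store. The tails of the antecedent of $L_m$ are false when exactly $e_m$ and $y_m$ are false. The formula $L_m$ is false when $y_m$ and the copy of $h'$ are false. So every $L_j$ is inert.
- The formula $(a_j\to e_j)\to L_j$ is false when $L_j$ and $a_j$ are.
- The formulas $Z_j$ and $g\to C_j$ are inert by Part II and Prop. 3(iii).
- The tails of $U_j$ are false when exactly $g,z_j$ are false (for $j<m$), or exactly $g,e_m,y_m$ (for $j=m$).

*Part IV. Single steps.* Consider a major premise $\langle V_1,\dots,V_\ell\rangle$, instantiated with $g\mapsto C$ and $z\mapsto Z$, and a minor premise $\langle V'_1,\dots,V'_\ell\rangle$. We use the same names for the instantiated components. In the minor premise substitute $V_2$ for $g$, and $V_3\to\dots\to V_\ell\to Z$ for $z$. It then equals the antecedent of the major premise if

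$$V_1=V'_1\to\dots\to V'_\ell\to V_3\to\dots\to V_\ell\to Z,\tag{3}$$

and in this case detachment yields $C\to Z$. Let $1$ name $X$. We obtain two kinds of steps.

(a) *Suppose $d$ proves some $\langle V'_1,P(Y),V'_3,\dots,V'_\ell\rangle$ and $(e_1\to L_1)\sigma=e\to Y$. Then $\mathsf D(1,d)$ proves $C\to Z=(C_1\to Z_1)\sigma$.*

In $X$ use $\sigma$ for the variables of $e_1,L_1,C_1,Z_1$, and put $g,c\mapsto C$, $z\mapsto Z$ and $a_1\mapsto V_2$. Then $O_2$ becomes $(V_2\to e)\to Y=V'_2$, and $O_{\ell+1}$ becomes $C\to C=V_3$. The other $O_i$ are variables that occur only once, so they can be instantiated to satisfy (3).

(b) *Suppose $d$ proves $\Sigma_j(Y)$ and $(e_j\to L_j)\sigma=(e\to Y)\theta$. Then $\mathsf D(d,1)$ proves $C\to Z=(C_j\to Z_j)\sigma$.*

In $\Sigma_j(Y)$ use $\theta$ for the variables of $e\to Y$, and put $g\mapsto C$ and $z,t\mapsto Z$. Then $V_2=(C\to e\theta)\to Y\theta$. Put also $c\mapsto V_2$. In $X$ use $\sigma$ for the variables of $e_j,L_j,C_j,Z_j$, and put $a_j\mapsto C$. Both $T_{j+2}$ and $V'_{j+2}$, which is the instance of $U_j$, become $V_2\to(V_2\to C)\to Z$. The other $T_i$ can again be instantiated to satisfy (3).

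*Part V. The proof of a theorem.* By (a), $\mathsf D(1,1)$ proves $\Sigma_2([H_\epsilon,K_\epsilon,H_\epsilon,K_\epsilon])$. Suppose we have a proof of $\Sigma_2([H_w,K_w,H_w,K_w])$, and let $1<j<m$. Then $j-1$ steps of kind (b), with $\theta$ the identity, lead to

$$\Sigma_{j+1}([H_w,K_w,H_{w\rho_j},K_{w\rho_j}]).$$

One step of kind (a) leads on to $\Sigma_2([H_{w\rho_j},K_{w\rho_j},H_{w\rho_j},K_{w\rho_j}])$. Thus every word $w$ can be reached.

Let $F=E\to Z$ be a theorem. By Lemma 6 choose $w$ with $E\Rightarrow_wF$. After reaching $w$, take $m-2$ further steps of kind (b) to obtain $\Sigma_m(Y)$, where $Y$ begins with $H_w,K_w$. Take $\theta$ from Lemma 8 and put $y\theta=Z$. Since $K_w\theta=H_w\theta\to E\to Z$, the formula $(e\to Y)\theta$ is an instance of $e_m\to L_m$. A last step of kind (b) proves $F$.

The resulting D-term is prime. Each strict subterm proves $X$ or some $\Sigma_j(Y)$, where $Y$ is a store by Lemma 8(i). So the D-term is organic by Parts II and III and Prop. 3(i). As $X$ is a theorem and proves all theorems, it axiomatizes the logic. ∎

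### A.4 Material for Section 6

Call a λ-term *admissible* for BCI, BCK or $\mathrm R_\to$ if each abstraction binds exactly one, at most one, or at least one variable occurrence, respectively. We use the following standard facts [1, 5].

- The theorems of each logic are the simple types of its closed admissible terms.
- β-reduction of typed terms terminates, and preserves types and admissibility.
- In a closed normal term of type $A$, the type of each strict subterm is a strict subformula of $A$.
- The antecedent and consequent of a theorem of $\mathrm R_\to$, and hence of BCI, share a variable.

**Lemma A.1.** *For each of the three logics, a closed admissible term $M$ of type $\Theta_n$ has at least $n$ occurrences of closed subterms.*

*Proof.* For BCI and BCK, let $a$ be a constant whose type is the antecedent of $\Theta_n$, and count $a$ as closed. Call a closed subterm *minimal* if it has no closed strict subterm. The term $Ma$ has the atomic type $r$. So head steps

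$$(\lambda x.P)\,N\,R_1\cdots R_k\ \longrightarrow\ P[N/x]\,R_1\cdots R_k$$

reduce it to some $aN_1\cdots N_n$, which has at least $n+1$ minimal closed occurrences.

In a head step, $N$ and the $R_i$ are closed, and at most one copy of $N$ remains. A minimal closed occurrence in the reduct cannot strictly contain that copy or an $R_i$. It therefore lies inside one of them, or is a subterm of $P$ without $x$. In each case it was already present before the step. So the number of minimal closed occurrences never grows. Thus $Ma$ has at least $n+1$ of them, and $M$ at least $n$.

For $\mathrm R_\to$, call the rightmost variable of the type of a term its *target*. Let $\tau(N)$ be the set of targets of all subterms of $N$, and let $V$ be the set of targets of the closed subterms of $M$. We claim that in every reduct of $M$, every closed subterm $G$ satisfies $\tau(G)\cap V\ne\emptyset$. This holds for $M$.

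Contract a redex $(\lambda x.P)N$. Since $x$ occurs in $P$, and $\lambda x.P$ has the target of $P$, this changes neither the free variables nor the value of $\tau$ for any term that contains the redex. A closed subterm $G$ of the reduct is of one of three kinds.

- It is a copy of an unchanged closed subterm.
- It results from a closed subterm by contracting the redex in it.
- It is $P'[N/x]$ for a subterm $P'$ of $P$ in which $x$ is free. Then $N$ is closed and is a subterm of $G$.

In each case the claim is inherited.

The only closed normal term of type $\Theta_n$ is $\lambda a.\,a\,(\lambda x.x)\cdots(\lambda x.x)$, because a term with head $a$ has target $r$. The $i$-th argument of $a$ is closed and has $\tau=\{p_i\}$. Hence $p_1,\dots,p_n\in V$, so $M$ has at least $n$ closed subterm occurrences. ∎

*Proof of Theorem 13.* An organic theorem is the type of a closed admissible normal term. This term has no closed strict subterm, since the type of such a subterm would be both a theorem and a strict subformula. In BCK, a weakly organic theorem is therefore the type of a term with just two closed subterm occurrences. In BCI and $\mathrm R_\to$ there are no weakly organic theorems, by variable sharing. Choose $c\ge2$ such that each axiom is the type of a closed admissible term with at most $c$ closed subterm occurrences.

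Let $d$ prove $\Theta_n$. By (1), label its nodes with the formulas of a modus ponens derivation of $\Theta_n$, each an instance of the MGT at its node. Descend from the root and stop on each branch at the first node that is a leaf or has an organic or weakly organic MGT. If $b$ nodes are passed, then there are $b+1$ stopping nodes.

Replace the subproof at each stopping node by a λ-term for its MGT as above, with types instantiated to match the label. Read $\mathsf D$ as application. This gives a closed admissible term of type $\Theta_n$ with at most $b+c(b+1)$ closed subterm occurrences. By Lemma A.1, $b+1\ge n/(c+1)$. Every passed node other than the root carries a lemma that is neither organic nor weakly organic. The theorem follows with $\varepsilon=1/(c+1)$. ∎
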